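# Delegative Reinforcement Learning with three unknown probabilities: a sharp logarithmic rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In delegative reinforcement learning, an agent may pass control to an advisor who never enters a trap and who acts optimally with probability greater than $\epsilon$. For $N$ hypotheses and time discount $\gamma$, Kosoy (2019) bounded the normalized regret by $\mathrm{poly}(N)(1-\gamma)^{1/4}$. We ask whether $N$ can be replaced by the number of unknown parameters, as it can in the absence of traps. It can, but no polynomial rate survives. For every fixed number $d\ge3$ of unknown transitions and every $\epsilon\in(0,1)$, the minimax regret is

$$(2+o(1))\,\frac{\tau\ln(1/\epsilon)}{\ln(1/(1-\gamma))},$$

where $\tau$ bounds the derivative of the value function in the discount. Two unknown probabilities already force the same order. The matching algorithm needs no model of the advisor, and its guarantee is independent of the numbers of hypotheses, states and actions.

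## 1 Introduction

A regret bound is useful in a large environment only if it depends on how much is unknown, rather than on how many states or candidate models there are. When mistakes can be undone, such bounds are available. Osband and Van Roy (2014) bound episodic regret in terms of two dimensions of the model class. Chae et al. (2024) dispense with resets. For kernels linear in $d$ parameters, they obtain regret $\tilde O(d\sqrt T)$ over $T$ rounds, provided the bias span is bounded and the optimal long-run reward is the same from every state.

The last condition excludes *traps*, that is, irreversible losses of long-run reward. Kosoy (2019) handles traps through delegative reinforcement learning (DRL), in which the agent can let an advisor act in its place. The advisor is only required to be *$\epsilon$-sane*: it avoids traps, and at each state it gives probability greater than $\epsilon$ to some optimal action. Write $\alpha:=1-\gamma$. Given $N$ joint hypotheses about the environment and the advisor, Kosoy's algorithm has normalized regret $O((N^6\ln N)^{1/4}\alpha^{1/4})$ against the optimal policy, other parameters being fixed. That paper lists finiteness as a limitation and anticipates bounds in terms of other parameters. A dimensional bound for DRL is also a stated goal of the note Kosoy (2018), which we cite from memory.

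We determine how far the result extends in this direction. Suppose that the environment is completely known, except for the biases of three coins, and that all of Kosoy's assumptions hold. We show that the optimal regret is asymptotic to $2\tau\ln(1/\epsilon)/\ln(1/\alpha)$. Equivalently, guaranteeing a small regret $R$ requires a horizon of

$$\frac1{1-\gamma}=\Big(\frac1\epsilon\Big)^{(2+o(1))\tau/R}.$$

This is exponential even for an advisor that is optimal 99% of the time. Our hard environments are affine in the unknown biases, so they have the structure that gives square-root regret without traps. Conversely, the same rate, with the same constant, is attainable for any fixed number of unknown transitions.

Other work on asking for help uses different benchmarks or stronger access. Plaut et al. (2026) allow irreversible dynamics and infinitely many states, but they compete with the mentor and assume that behavior generalizes between nearby states. Amortila et al. (2022) obtain polynomial dependence on dimension from expert queries, using resets. To our knowledge, no dimensional upper or lower bound was previously known for competing with the optimal policy under a sane advisor.

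The lower bound joins two familiar devices: a combination lock (see, e.g., Krishnamurthy et al., 2016) and the quadratic scoring rule of Brier (1950). The agent must eventually make one irreversible guess about the coins. A rough guess would be good enough. However, a sane advisor avoids slightly wrong guesses just as it avoids ruinous ones, so it reveals nothing until the agent reaches exactly the right guess.

The upper bound uses defensive forecasting (Vovk et al., 2005) to predict the advisor. Its weight updates are related to those of Syed and Schapire (2007) and Joshi et al. (2025) for learning from an unmodeled demonstrator. On top of the forecast we run a variant of Exp4 (Auer et al., 2002), reusing each exploratory trajectory to evaluate many policies, as in Kearns et al. (1999).

Section 2 contains the definitions and statements. Appendix A describes the hard environments and the algorithm. Appendix B contains the proofs.

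## 2 Results

We write $[n]:=\{0,\dots,n-1\}$, $x_+:=\max(x,0)$, and

$$\alpha:=1-\gamma,\qquad \Lambda:=\ln(1/\alpha).$$

Asymptotic notation refers to $\gamma\to1$, with $\epsilon,\tau,d$ and other named constants fixed. The first two definitions follow Kosoy (2019).

**Definition 1.** An MDP $M$ has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an initial state $s_0$, a transition kernel $\mathcal T_M$ and a reward function $\mathcal R:\mathcal S\to[0,1]$. For $\theta\in(0,1)$, its normalized optimal values are the unique solution of

$$Q_M(s,a,\theta)=(1-\theta)\mathcal R(s)+\theta\,\mathrm E_{s'\sim\mathcal T_M(s,a)}V_M(s',\theta),\qquad V_M(s,\theta)=\max_aQ_M(s,a,\theta).$$

Their limits as $\theta\to1$ are denoted $Q^0_M$ and $V^0_M$. An action $a$ is *safe* at $s$ if $Q^0_M(s,a)=V^0_M(s)$. Above some threshold $\gamma_M<1$, the maximizers of $Q_M(s,\cdot,\theta)$ do not depend on $\theta$. They are called *Blackwell optimal*. Finally,

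$$\mathfrak t_M(\gamma):=\max_s\sup_{\theta\in(\gamma,1)}\Big|\frac{\mathrm d}{\mathrm d\theta}V_M(s,\theta)\Big|.$$

**Definition 2.** An *advisor* $\upsilon$ assigns a distribution over actions to each state. It is *$\epsilon$-sane* for $M$ if, at every state, it takes only safe actions and takes some Blackwell optimal action with probability greater than $\epsilon$.

In each round, a *policy* $\pi$ either takes an action or delegates. If it delegates, an action is drawn from $\upsilon$, executed and observed. The policy may be randomized and may remember its entire past. Its regret is

$$\operatorname{Reg}^\pi_{M,\upsilon}(\gamma):=V_M(s_0,\gamma)-\mathrm E\Big[\alpha\sum_{t\ge0}\gamma^t\mathcal R(s_t)\Big].$$

**Definition 3.** An *admissible class* $\mathcal H$ is a set of hypotheses $(M,\upsilon)$ with common $\mathcal S,\mathcal A,s_0,\mathcal R$, in each of which $\upsilon$ is $\epsilon$-sane for $M$, $\gamma_M<\gamma$, and $\mathfrak t_M(\gamma)\le\tau$. For finite $\mathcal H$, the *mean regret* is the average of the regret over $\mathcal H$.

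A finite admissible class thus satisfies all the assumptions of Kosoy's Theorem 1, and mean regret is the quantity which that theorem bounds.

**Definition 4.** A class has *$d$ unknown transitions* if some state-action pairs carry labels from $\{1,\dots,d\}$ so that:

- unlabeled pairs have the same transition law under all hypotheses;
- under each $M$, all pairs labeled $l$ have a common law $\mu^M_l$.

If all the laws $\mu_l^M$ are supported on the same two states, we speak of *$d$ unknown probabilities*.

**Theorem 1.** *Fix $\epsilon,\beta\in(0,1)$ and $\tau,\xi>0$. There are $c,C>0$ such that, for all $\gamma$ close enough to $1$, each of the following holds for some finite admissible class with $|\mathcal A|\le C$ and $|\mathcal S|\le\alpha^{-C}$.*

*(i) There are three unknown probabilities, and every policy has mean regret at least $(2-\xi)\tau\ln(1/\epsilon)/\Lambda$.*

*(ii) There are two unknown probabilities, and every policy has mean regret at least $c/\Lambda$. If $\epsilon<1/2$, the class has at most $1/\alpha$ hypotheses.*

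*(iii) There are two unknown probabilities, and every policy whose expected number of delegations, averaged over the class, is at most $\alpha^{-\beta}$ has mean regret at least $(2-\xi)\tau\ln(1/\epsilon)/(\beta\Lambda)$.*

The upper bound holds under a weaker assumption than Definition 4.

**Definition 5.** A class has *value dimension at most $d$* if, for every $\zeta\in(0,1]$, each of the families $\{Q^0_M\}$ and $\{Q_M(\cdot,\cdot,\gamma)\}$ has a $\zeta$-net in the supremum norm with at most $(2/\zeta)^d$ elements.

A class with $d$ unknown transitions has value dimension at most $d$ (Proposition 4).

**Theorem 2.** *Fix $\epsilon\in(0,1)$, $\tau>0$ and $d\ge1$. For every admissible class of value dimension at most $d$, finite or infinite, there is a policy $\pi$ such that, under every hypothesis,*

$$\operatorname{Reg}^\pi_{M,\upsilon}(\gamma)\le\frac{2\tau\ln(1/\epsilon)}{\Lambda}+O\Big(\frac{\ln\Lambda}{\Lambda^2}\Big),$$

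*and the expected number of delegations is $O(\alpha^{-1}\Lambda^{-2})$. The implied constants depend only on $\epsilon,\tau,d$. The policy uses no information about the advisor other than $\epsilon$.*

Let

$$\mathfrak R_d(\gamma):=\sup_{\mathcal H}\ \inf_\pi\ \sup_{(M,\upsilon)\in\mathcal H}\operatorname{Reg}^\pi_{M,\upsilon}(\gamma),$$

where $\mathcal H$ ranges over admissible classes with $d$ unknown transitions.

**Corollary 1.** *For all $\epsilon\in(0,1)$, $\tau>0$ and $d\ge3$,*

$$\lim_{\gamma\to1}\ \mathfrak R_d(\gamma)\,\ln\frac1{1-\gamma}=2\tau\ln\frac1\epsilon.$$

*Moreover, $\mathfrak R_2(\gamma)=\Theta(1/\Lambda)$.*

**Corollary 2.** *Let $\epsilon<1/2$ and $0\le u<v$. Even for classes with two unknown probabilities, there is no bound on the optimal mean regret of the form*

$$C(\epsilon,\tau,|\mathcal A|)\cdot\operatorname{polylog}(N|\mathcal S|)\cdot N^u(1-\gamma)^v,\qquad N:=|\mathcal H|.$$

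In particular, the power of $N$ in Kosoy's bound cannot be traded for $\ln N$ and a function of the number of parameters, however much the exponent $1/4$ is weakened. By Theorem 1(iii), the number of delegations in Theorem 2 cannot be reduced by a power of $\alpha$ without losing the optimal constant.

As usual for minimax bounds, the hard class depends on $\gamma$. We leave open the order of $\mathfrak R_1$ and the leading constant of $\mathfrak R_2$. We make no claim of computational efficiency.

## A Proof Outline

### The hard environments

Fix $\kappa\in(0,1/4)$, $d\in\{2,3\}$, and integers $1\le k<q$ with $\rho:=k/q>\epsilon$. The construction also takes a positive integer $T$ and an even integer $n$, both depending on $\gamma$, with $\ln n=\Theta(\Lambda)$. Put

$$L:=\Big\lceil\frac{\ln n}{(1-\kappa)\ln(1/\rho)}\Big\rceil,\qquad \delta:=\frac{(1-\kappa)\tau}L,\qquad \omega:=L^{-1/2},\qquad \bar r:=\frac12-2\delta .$$

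Thus $L=\Theta(\Lambda)$ and $\alpha\ll\delta\ll\omega\ll1$.

A *node* is a word $u\in[q]^L$. The *move* $a\in[q]$ takes $(u_1,\dots,u_L)$ to $(u_2,\dots,u_L,a)$. Each index $j\in[n]$ has a *target*

$$Z_j=K_{j,1}\times\dots\times K_{j,L},\qquad K_{j,l}\subset[q],\quad |K_{j,l}|=k,$$

and a point $w^j\in[0,1]^d$. Proposition 1 provides these with the following properties, where $r$ is a constant and $|\cdot|$ is the Euclidean norm.

- **(a)** Every walk through $L$ nodes meets $Z_j$ for at most $r$ indices $j$.
- **(b)** $1-4\kappa\delta/\omega\le|w^j|^2\le1$ for all $j$.
- **(c)** $|w^i-w^j|^2\ge32\tau\alpha/\omega$ for $i\ne j$.
- **(d)** For every $i$, at least $n/2$ indices $j$ have $|w^i-w^j|\ge0.9$.

The MDP $M^j$ has $q$ moves and $r$ *exit* actions. Its states are of four kinds, and actions matter only in the first.

1. *Maze states* are pairs $(u,y)$ of a node and a clock value $y\in\mathbb Z_T$. They have reward $\bar r$, and $s_0$ is one of them. A move updates $u$ and increments $y$. For each $i$ with $u\in Z_i$, one exit action leads to the door $z_i$. There are enough exit actions by (a). The remaining ones lead to the start of the bad corridor.

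2. *Doors* $z_i$, for $i\in[n]$, have reward $1/2$. From $z_i$, the next state is $c_l$ with probability $w^i_l/4$ for $1\le l\le d$, it is $c_+$ with probability $(3-|w^i|^2)/8$, and otherwise it is $c_-$. This is well defined because $\sqrt3/4+3/8<1$.

3. *Coins* $c_1,\dots,c_d,c_+,c_-$ have reward $1/2$. The coin $c_l$ leads to the good corridor with probability $w^j_l$, and otherwise to the bad corridor. The coin $c_+$ always leads to the good corridor, and $c_-$ to the bad one.

4. The *good corridor* is a path of $L$ states with reward $\frac12+\omega+\delta$, followed by an absorbing state with reward $\frac12+\omega$. The *bad corridor* is the same with $-\omega$ in place of $\omega$.

Only the $d$ coin biases depend on $j$.

The distance $m$ from a node to $Z_j$ is at most $L$. After $m$ moves, the first of them occupies position $L-m+1$ of the word. So, when $m\ge1$, the moves that reduce the distance are exactly the $k$ elements of $K_{j,L-m+1}$.

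For each $f:\mathbb Z_T\to[k]$, define an advisor $\upsilon^{j,f}$ as follows.

- At $(u,y)$ with $u\notin Z_j$, it takes the $f(y)$-th distance-reducing move with probability $\rho$. It takes each of the $q-k$ non-reducing moves with probability $1/q$.
- At $(u,y)$ with $u\in Z_j$, it exits to $z_j$.
- Outside the maze, it takes a fixed action.

The class consists of all pairs $(M^j,\upsilon^{j,f})$.

Under hypothesis $j$, the best door is $z_j$, and staying in the maze costs about $2\delta$ per round. A door chosen blindly costs order $\omega$, which is worse. Averaged over $f$, the advisor looks uniformly random outside $Z_j$, so the agent has to try the targets one after another. There are too many of them. The bonus $\delta$ in the corridors centers the derivatives of the value function in $[-\tau,\tau]$, which gives the factor $2$.

### The algorithm

For each $M$ in the class, define

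$$\ell_M(s,a):=V^0_M(s)-Q^0_M(s,a),\qquad \Delta_M(s,a):=V_M(s,\gamma)-Q_M(s,a,\gamma).$$

By Definition 5, both families have $\zeta$-nets of size at most $(4/\zeta)^d$. The algorithm has parameters $p,\lambda\in(0,1)$ and an episode length $L\ge2$. It uses three nets obeying this size bound:

- a coarse $\lambda$-net $\mathcal C$ of $\{\ell_M\}$;
- a fine $\alpha^2$-net $\mathcal F$ of $\{\ell_M\}$;
- a fine $\alpha^2$-net $\mathcal G$ of $\{\Delta_M\}$.

Set

$$h:=\ln(|\mathcal F|+|\mathcal G|+1),\qquad \epsilon':=(1-1/L)\epsilon,\qquad B:=(\epsilon')^{-L}\le4\epsilon^{-L},\qquad \eta:=\sqrt{2pL\alpha h/B}.$$

The algorithm maintains a set of surviving elements of $\mathcal C$, initially all of them. It also maintains a weight $W_i$, initially $1$, for each $i\in\mathcal F\sqcup\{0\}\sqcup\mathcal G$. In round $t$ it forms the sets

$$U_f:=\{a:f(s_t,a)>\alpha^2\}\quad(f\in\mathcal F),\qquad O_g:=\{a:g(s_t,a)\le\alpha^2\}\quad(g\in\mathcal G),$$

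$$U_0:=\{a:c(s_t,a)>\lambda\text{ for some surviving }c\in\mathcal C\}.$$

The *forecast* $\nu_t$ is a distribution on $\mathcal A$, selected by a fixed rule, that minimizes

$$\Psi(\nu):=\sum_{f\in\mathcal F\sqcup\{0\}}W_f\,\nu(U_f)+\frac12\sum_{g\in\mathcal G}W_g\,(\epsilon-\nu(O_g))_+^2 .$$

Let $\nu^g_t:=\nu_t(\cdot\mid O_g)$ if $\nu_t(O_g)\ge\epsilon'$, and $\nu_t^g:=\nu_t$ otherwise. In both cases $\nu^g_t\le\nu_t/\epsilon'$.

> **Episode $e=0,1,2,\dots$**
>
> 1. Let $\mu_e(g)\propto\exp\big(-\eta\sum_{e'<e}\gamma^{e'L}\hat X_{e'}(g)\big)$ for $g\in\mathcal G$.
> 2. With probability $p$, *explore*. Otherwise draw a *mode* $g\sim\mu_e$.
> 3. For $t=eL,\dots,eL+L-1$:
>    - Compute the sets above and $\nu_t$. Draw a *proposal* $a_t$ from $\nu_t$ if exploring, and from $\nu^g_t$ in mode $g$.
>    - Independently, with probability $p$, declare the round an *audit*.
>    - If the round is an audit or $a_t\in U_0$, delegate, observe the advisor's action $b_t$, and delete every $c\in\mathcal C$ with $c(s_t,b_t)>\lambda$. Otherwise take $a_t$.
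>    - If the round is an audit, update all weights, using the sets from the start of the round:
>
>      $W_f\leftarrow W_f\big(1+\tfrac12(\nu_t(U_f)-\mathbf 1[b_t\in U_f])\big)$ for $f\in\mathcal F\sqcup\{0\}$,
>
>      $W_g\leftarrow W_g\big(1+\tfrac12(\epsilon-\nu_t(O_g))_+(\mathbf 1[b_t\in O_g]-\nu_t(O_g))\big)$ for $g\in\mathcal G$.
> 4. Let $Y_e:=\frac{\alpha}{1-\gamma^L}\sum_{i<L}\gamma^i\mathcal R(s_{eL+i})$. For each $g$, let $I_e(g):=\prod_t\nu^g_t(a_t)/\nu_t(a_t)$, the product being over the episode, and let $\hat X_e(g):=\mathbf 1[\text{explore}]\,(1-Y_e)I_e(g)/p$.

The coarse net limits how much long-run value one action can destroy. The weights $W_f$ limit how often that happens. The weights $W_g$ make the forecast keep mass nearly $\epsilon$ on near-optimal actions. An exploratory episode therefore covers $L$ steps of near-optimal play with density about $\epsilon^L$. We can afford $\epsilon^{-L}\approx1/\alpha$, and near-optimal play over an episode earns within about $2\tau/L$ of the long-run value per round.

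## B Proof Details

Throughout, $\gamma$ is sufficiently close to $1$.

**Proposition 1.** *Targets satisfying (a) exist, with $r$ depending only on $k,q,\kappa$. Points satisfying (b)–(d) exist if $d=3$ and $n\le\alpha^{-5/4}$. They also exist if $d=2$ and $n\le c_0/(\alpha\Lambda)$, for a constant $c_0>0$.*

*Proof.* Choose $r$ with $q^2\rho^{\kappa r}<1$. Choose the $K_{j,l}$ independently and uniformly among the $k$-subsets of $[q]$. A fixed walk through $L$ nodes meets $Z_j$ with probability at most $L\rho^L$, independently over $j$. There are at most $q^{2L}$ such walks, and $n\rho^L\le\rho^{\kappa L}$. So the probability that some walk meets $r$ or more targets is at most

$$q^{2L}(nL\rho^L)^r\le L^r(q^2\rho^{\kappa r})^L\to0 .$$

For $l=1,2$, consider the points of $[0,1]^d$ that satisfy (b) and lie within $1/4$ of the $l$-th standard basis vector. This is a piece of a spherical shell, and it has volume $\Omega(\delta/\omega)$. Take a maximal subset satisfying (c). The balls of radius $(32\tau\alpha/\omega)^{1/2}$ about its points cover the piece, so it has

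$$\Omega\big((\delta/\omega)(\omega/\alpha)^{d/2}\big)$$

elements. This is $\alpha^{-3/2+o(1)}$ for $d=3$. For $d=2$ it is $\Omega(1/(\alpha L))$, and $L=O(\Lambda)$ uniformly over $n\le1/\alpha$.

Take $n/2$ points from each piece. The two pieces are at distance at least $\sqrt2-1/2>0.9$, which gives (d) and the remaining cases of (c). ∎

Write $V_j:=V_{M^j}$ and $G_j(\theta):=V_j(z_j,\theta)-\bar r$.

**Proposition 2.** *The class is admissible. For $\theta\in[1-2\alpha,1)$, we have $G_j(\theta)\ge(2-\kappa)\delta$, and*

$$0<V_j(z_j,\theta)-V_j(s,\theta)\le7\tau\alpha\quad\text{for every maze state }s,\tag{1}$$

$$V_j(z_j,\theta)-V_j(z_i,\theta)=\tfrac14\theta^2\omega\,|w^i-w^j|^2 .\tag{2}$$

*The value at the start of the bad corridor is at most $V_j(z_j,\theta)-\omega/5$.*

*Proof.* From $z_i$, the good corridor is reached with probability

$$P=\tfrac14\langle w^i,w^j\rangle+\tfrac18(3-|w^i|^2),\qquad\text{so}\qquad 2P-1=\tfrac14\big(|w^j|^2-1-|w^i-w^j|^2\big).$$

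Therefore

$$V_j(z_i,\theta)=\tfrac12+\theta^2\Big(\tfrac\omega4\big(|w^j|^2-1-|w^i-w^j|^2\big)+\delta(1-\theta^L)\Big).$$

This gives (2). Together with (b), it also gives, uniformly in $\theta\in[1-2\alpha,1)$,

$$(2-\kappa)\delta\le G_j(\theta)\le2\delta(1+L\alpha),\qquad G_j'(\theta)=-\delta L+o(1).\tag{3}$$

The start of the bad corridor has value at most $\frac12-\omega+\delta$. Since $\delta=o(\omega)$, this proves the last assertion.

*Values in the maze.* We claim that a maze state at distance $m$ from $Z_j$ has value

$$v_m(\theta):=\bar r+\theta^{m+1}G_j(\theta).$$

These numbers strictly decrease in $m$, and

$$0<V_j(z_j,\theta)-v_m(\theta)\le2\alpha(L+1)\cdot3\delta\le7\tau\alpha .$$

By (2) and (c), every door other than $z_j$ is worse than $z_j$ by at least $8\theta^2\tau\alpha>7\tau\alpha$. So is the bad corridor. All of these are thus worse than every $v_m$.

With the claimed values, the best actions are therefore exactly the distance-reducing moves outside $Z_j$, and the exit to $z_j$ inside $Z_j$. We have $v_m=(1-\theta)\bar r+\theta v_{m-1}$ for $m\ge1$, and $v_0=(1-\theta)\bar r+\theta V_j(z_j,\theta)$. So the Bellman equation holds, which proves the claim and (1).

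*Admissibility.* The optimal actions do not depend on $\theta\in[1-2\alpha,1)$. Hence they are the Blackwell optimal actions, and $\gamma_{M^j}<\gamma$.

All maze states and $z_j$ have the same limiting value. So all moves are safe, as is the exit to $z_j$. Since $\rho>\epsilon$, each $\upsilon^{j,f}$ is $\epsilon$-sane.

Outside the maze, every value has the form $\frac12+\theta^i(\omega x+\delta(1-\theta^l))$, with $0\le i\le2$, $0\le l\le L$ and a constant $|x|\le1$. Its derivative is at most $\delta L+o(1)$ in absolute value. In the maze,

$$v_m'=(m+1)\theta^mG_j+\theta^{m+1}G_j' .$$

By (3), the first term lies in $[0,2\delta L+o(1)]$ and the second equals $-\delta L+o(1)$. Consequently,

$$\mathfrak t_{M^j}(\gamma)\le\delta L+o(1)=(1-\kappa)\tau+o(1)\le\tau.\qquad∎$$

Let $\sigma$ be the smaller of $T$ and the first time at which the state is outside the maze. A history *touches* $j$ if, before time $\sigma$, the agent delegates at a node of $Z_j$.

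**Proposition 3.** *If no history of a policy touches more than $\kappa n$ indices, its mean regret is at least*

$$2(1-\kappa)^3(1-\gamma^T)\frac\tau L-7\tau\alpha .$$

*Proof.* By conditioning on its private randomness, we may assume that the policy is deterministic. All values below are at discount $\gamma$.

Let $\mathrm P$ be the law of the history up to time $\sigma$ when the advisor is replaced by one that always takes a uniformly random move. This law does not depend on $j$.

Consider a history up to $\sigma$ that does not touch $j$. Its delegations occur outside $Z_j$ and at distinct clock values. At each such state, averaging $\upsilon^{j,f}$ over $f(y)$ gives probability $1/q$ to every move. For uniform $f$, the values $f(y)$ are independent. So the probability of this history under $(M^j,\upsilon^{j,f})$, averaged over $f$, equals its probability under $\mathrm P$.

Define

$$X_j:=V_j(s_0)-(1-\gamma^\sigma)\bar r-\gamma^\sigma V_j(s_\sigma).$$

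The regret under $(M^j,\upsilon^{j,f})$ is at least the expectation of $X_j$. Transitions from maze states are deterministic, so an informed agent could reproduce any path up to $\sigma$. Hence $X_j\ge0$ on every history. Discarding the histories that touch $j$, we see that the mean regret is at least

$$\mathrm E_{\mathrm P}\Big[\frac1n\sum_{j\text{ untouched}}X_j\Big].\tag{4}$$

By Proposition 2,

$$X_j\ge(1-\gamma^\sigma)(2-\kappa)\delta+\gamma^\sigma\big(V_j(z_j)-V_j(s_\sigma)\big)-7\tau\alpha,$$

and the middle term is nonnegative.

If $\sigma=T$, the quantity in brackets in (4) is therefore at least

$$(1-\kappa)(2-\kappa)(1-\gamma^T)\delta-7\tau\alpha.$$

If $\sigma<T$, then $s_\sigma$ is a door or the start of the bad corridor. By Proposition 2 and (d), at least $n/2$ indices satisfy $V_j(z_j)-V_j(s_\sigma)\ge\omega/5$. At least $n/4$ of them are untouched. Since $\delta=o(\omega)$, the bracket is at least

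$$(1-\kappa)(2-\kappa)(1-\gamma^\sigma)\delta+\gamma^\sigma\omega/20-7\tau\alpha\ \ge\ (1-\kappa)(2-\kappa)\delta-7\tau\alpha .$$

In both cases, substituting $\delta=(1-\kappa)\tau/L$ gives the result. ∎

*Proof of Theorem 1.* By (a), a history touches at most $r\lceil T/L\rceil$ indices. It also touches at most $r$ indices per delegation.

(i) Take $d=3$, $T=\lceil\Lambda/\alpha\rceil$ and $n=2T$. Proposition 1 applies, $r\lceil T/L\rceil\le\kappa n$, and $\gamma^T\to0$. Since $\ln n\sim\Lambda$, Proposition 3 gives mean regret at least

$$\big(2(1-\kappa)^4-o(1)\big)\,\tau\ln(1/\rho)/\Lambda .$$

Choose $\kappa$ small enough and the rational number $\rho$ close enough to $\epsilon$.

(ii) Take $d=2$, $n=2\lfloor c_0/(2\alpha\Lambda)\rfloor$ and $T=L\lfloor\kappa n/r\rfloor$. At most $\kappa n$ indices are touched. Also $T=\Theta(1/\alpha)$, so $1-\gamma^T=\Omega(1)$. Proposition 3 gives mean regret $\Omega(1/\Lambda)$. If $\epsilon<1/2$, take $k=1$ and $q=2$. There is then only one $f$, so the class has $n\le1/\alpha$ hypotheses.

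(iii) Take $d=2$, $T=\lceil\Lambda/\alpha\rceil$ and $n=2\lceil\alpha^{-\beta}\Lambda^3\rceil$. Modify the policy to stop delegating after $\lceil\alpha^{-\beta}\Lambda^2\rceil$ delegations. By Markov's inequality, this changes its mean regret by at most $\Lambda^{-2}$. The modified policy touches $o(n)$ indices. Conclude as in (i), now with $\ln n\sim\beta\Lambda$.

In each case there are $q+r=O(1)$ actions and $q^LT+n+O(L)=\alpha^{-O(1)}$ states. ∎

We turn to the upper bound.

**Proposition 4.** *A class with $d$ unknown transitions has value dimension at most $d$.*

*Proof.* Let $x(M,\theta)\in[0,1]^d$ have coordinates $\mathrm E_{s\sim\mu_l^M}V_M(s,\theta)$. Given $M$ and $M'$, put

$$D:=\|Q_M(\cdot,\cdot,\theta)-Q_{M'}(\cdot,\cdot,\theta)\|_\infty.$$

At an unlabeled pair, the two functions differ by at most $\theta D$. At a labeled pair, they differ by at most $\|x(M,\theta)-x(M',\theta)\|_\infty$. Since $\theta<1$, it follows that

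$$D\le\|x(M,\theta)-x(M',\theta)\|_\infty.$$

Letting $\theta\to1$ gives the corresponding inequality for $Q^0$. For either family, divide $[0,1]^d$ into $\lceil1/\zeta\rceil^d\le(2/\zeta)^d$ equal cubes, and choose one MDP for each occupied cube. ∎

Now run the algorithm under a fixed hypothesis $(M,\upsilon)$, and omit the subscript $M$. Let $c^*\in\mathcal C$, $f^*\in\mathcal F$ and $g^*\in\mathcal G$ be net points approximating $\ell$, $\ell$ and $\Delta$, respectively. The definitions give

$$|V(s,\gamma)-V^0(s)|\le\tau\alpha,\qquad \mathrm E_{s'\sim\mathcal T(s,a)}V^0(s')=V^0(s)-\ell(s,a)\le V^0(s).\tag{5}$$

The advisor takes only actions with $\ell=0$. So $c^*$ is never deleted, and the advisor never acts in $U_{f^*}$. Since $\gamma>\gamma_M$, Blackwell optimal actions have $\Delta=0$. So the advisor acts in $O_{g^*}$ with probability greater than $\epsilon$.

Define

$$\chi_t:=\nu_t(U_0)+\mathbf 1[\nu_t(O_{g^*})<\epsilon'],\qquad \Gamma:=\frac{3h+4|\mathcal C|+4hL^2/\epsilon^2}{p}.$$

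**Proposition 5.** *We have $\mathrm E\sum_t\nu_t(U_{f^*})\le3h/p$ and $\mathrm E\sum_t\chi_t\le\Gamma$.*

*Proof.* The function $\Psi$ is continuously differentiable. Its derivative at the minimizer $\nu_t$, in the direction of the point mass at any action $b$, is nonnegative:

$$\sum_fW_f\big(\mathbf 1[b\in U_f]-\nu_t(U_f)\big)-\sum_gW_g(\epsilon-\nu_t(O_g))_+\big(\mathbf 1[b\in O_g]-\nu_t(O_g)\big)\ge0 .$$

An audit with $b_t=b$ changes the total weight by $-\frac12$ times this expression, so the total weight never increases. All multipliers are at least $1/2$, so the weights remain positive. Hence $\ln W_i\le h$ for every $i$ at all times.

We use $\ln(1+x/2)\ge x/3$ for $x\in[0,1]$. Each audit increases $\ln W_{f^*}$ by at least $\nu_t(U_{f^*})/3$. Thus

$$\sum_{\text{audits}}\nu_t(U_{f^*})\le3h .$$

Similarly, an audit with $b_t\notin U_0$ increases $\ln W_0$ by at least $\nu_t(U_0)/3$. An audit with $b_t\in U_0$ deletes an element of $\mathcal C$, so there are at most $|\mathcal C|$ such audits. Each changes $\ln W_0$ by at least $-\ln2\ge(\nu_t(U_0)-4)/3$. Thus

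$$\sum_{\text{audits}}\nu_t(U_0)\le3h+4|\mathcal C| .$$

Next, put $x_t:=(\epsilon-\nu_t(O_{g^*}))_+$. An audit multiplies $W_{g^*}$ by $1+z$, where $|z|\le x_t/2$ and the conditional mean of $z$ is at least $x_t^2/2$. For $|z|\le1/2$ we have $\ln(1+z)\ge z-z^2$. So the conditional mean increase of $\ln W_{g^*}$ is at least $x_t^2/4$, and

$$\mathrm E\sum_{\text{audits}}x_t^2\le4h .$$

Moreover, $\nu_t(O_{g^*})<\epsilon'$ implies $x_t>\epsilon/L$.

Each summand above is determined before the audit coin of its round is tossed. The expected sums over all rounds are therefore $1/p$ times the expected sums over audits. Both claims follow. ∎

**Proposition 6.** *For every $t$,*

$$\mathrm E\,V^0(s_t)\ge V^0(s_0)-2\alpha^2t-\frac{6\lambda h}{p\epsilon'} .$$

*Proof.* By (5), $V^0(s_0)-\mathrm EV^0(s_t)$ is the expected sum of $\ell$ over the first $t$ executed actions. The advisor's actions contribute nothing.

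An action taken directly lies outside $U_0$. Since $c^*$ survives, it has $\ell\le2\lambda$. If it also lies outside $U_{f^*}$, it has $\ell\le2\alpha^2$.

Every proposal distribution is bounded by $\nu_t/\epsilon'$. By Proposition 5, the expected total number of proposals in $U_{f^*}$ is at most $3h/(p\epsilon')$. Summing the contributions gives the result. ∎

Let $\mathrm E_e$ denote expectation conditional on everything before episode $e$. The *record* of an episode consists of its states, proposals, audit coins and advisor actions. Given the past, let $P_e^g$ be the law of the record in mode $g$, and let $P^\circ_e$ be its law when exploring.

The sets and forecasts are determined by the past and the record so far. The mode enters only through the proposal distributions. Hence

$$\frac{\mathrm dP^g_e}{\mathrm dP^\circ_e}=I_e(g)\le B.\tag{6}$$

Let $J_e(g)$ be the mean of $Y_e\in[0,1]$ under $P_e^g$. Put $\psi_e:=(1-\gamma^L)\gamma^{eL}$. The agent's normalized discounted reward is $\sum_e\psi_eY_e$, and

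$$\sum_e\psi_e=1,\qquad \psi_e\le L\alpha,\qquad \sum_e\psi_e\,eL\le\frac1\alpha,\qquad \frac\alpha{1-\gamma^L}\le\frac1L+\alpha.\tag{7}$$

The last two inequalities follow from $\gamma^L\le1/(1+L\alpha)$.

**Proposition 7.** *For every episode $e$,*

$$J_e(g^*)\ge V^0(s_{eL})-\frac{2\tau}L-(2\tau+2)\alpha-pL-\frac Bp\,\mathrm E_e\sum_{t=eL}^{eL+L-1}\chi_t .$$

*Proof.* Call round $t$ *irregular* if it is an audit, or $a_t\in U_0$, or $\nu_t(O_{g^*})<\epsilon'$. The episode contains an audit with probability at most $pL$.

Under $P^\circ_e$, the probability that one of the other two events occurs in the episode is at most the mean of $\sum_t\chi_t$. Since the algorithm explores with probability $p$, that mean is at most $p^{-1}\mathrm E_e\sum_t\chi_t$. By (6), the probability of an irregular round in mode $g^*$ is at most

$$pL+\frac Bp\,\mathrm E_e\sum_t\chi_t.\tag{8}$$

Consider an auxiliary process that agrees with mode $g^*$ before the first irregular round, and takes optimal actions from that round on. Its mean value of $Y_e$, which we call $J'$, differs from $J_e(g^*)$ by at most (8). Every action it executes lies in $O_{g^*}$, and so has $\Delta\le2\alpha^2$.

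Let $s=s_{eL}$, and let $s'$ be the state of the auxiliary process $L$ rounds later. Telescoping the Bellman equation and then applying (5), we get

$$\begin{aligned}(1-\gamma^L)J'&\ge V(s,\gamma)-\gamma^L\,\mathrm EV(s',\gamma)-2\alpha^2\sum_{i<L}\gamma^i\\ &\ge(1-\gamma^L)V^0(s)-2\tau\alpha-2\alpha(1-\gamma^L).\end{aligned}$$

Divide by $1-\gamma^L$ and use (7). ∎

**Proposition 8.** *We have*

$$\sum_e\psi_e\,\mathrm E\big[J_e(g^*)-Y_e\big]\le p+\sqrt{2L\alpha hB/p}.$$

*Proof.* We use the standard inequality for exponential weights (see Auer et al., 2002). For any finite sequence of nonnegative vectors $x_e\in\mathbb R^{\mathcal G}$, with $\mu_e\propto\exp(-\eta\sum_{e'<e}x_{e'})$,

$$\sum_e\big(\langle\mu_e,x_e\rangle-x_e(g^*)\big)\le\frac{\ln|\mathcal G|}\eta+\frac\eta2\sum_e\langle\mu_e,x_e^2\rangle .$$

It follows by telescoping the logarithm of the normalizing constant and using $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

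Apply it to $x_e=\gamma^{eL}\hat X_e$. By (6),

$$\mathrm E_e\hat X_e(g)=1-J_e(g),\qquad \mathrm E_e\hat X_e(g)^2\le B/p.$$

Take expectations, multiply by $1-\gamma^L$, and let the number of episodes tend to infinity. This gives

$$\sum_e\psi_e\,\mathrm E\big[J_e(g^*)-\langle\mu_e,J_e\rangle\big]\le\frac{L\alpha h}\eta+\frac{\eta B}{2p}=\sqrt{2L\alpha hB/p}.$$

Finally, $\mathrm E_eY_e\ge\langle\mu_e,J_e\rangle-p$. ∎

*Proof of Theorem 2.* By (5), the regret is at most $V^0(s_0)+\tau\alpha-\sum_e\psi_e\mathrm EY_e$. Applying Propositions 8, 7, 6 and 5 in turn, together with (7), gives

$$\operatorname{Reg}\le\frac{2\tau}L+(3\tau+4)\alpha+p(L+1)+\frac{6\lambda h}{p\epsilon'}+\frac{L\alpha B\Gamma}p+\sqrt{\frac{2L\alpha hB}p}.\tag{9}$$

Choose

$$p=\Lambda^{-3},\qquad\lambda=\Lambda^{-6},\qquad L=\Big\lfloor\frac{\Lambda-(6d+9)\ln\Lambda}{\ln(1/\epsilon)}\Big\rfloor .$$

Then

$$h=O(\Lambda),\qquad |\mathcal C|=O(\Lambda^{6d}),\qquad \Gamma=O(\Lambda^{6d+3}),\qquad \alpha B\le4\Lambda^{-6d-9}.$$

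Every term of (9) after the first is $O(\Lambda^{-2})$. The first equals $2\tau\ln(1/\epsilon)/\Lambda+O(\Lambda^{-2}\ln\Lambda)$.

Let $\pi$ run the algorithm for $\lceil\Lambda/\alpha\rceil$ rounds and then repeat a fixed action. This adds at most $\gamma^{\Lambda/\alpha}\le\alpha$ to the regret. Each delegation comes from an audit or from a proposal in $U_0$. By Proposition 5, the expected number of delegations is at most

$$p\lceil\Lambda/\alpha\rceil+\Gamma/\epsilon'=O(\alpha^{-1}\Lambda^{-2}).\qquad∎$$

*Proof of Corollary 1.* The upper bounds follow from Proposition 4 and Theorem 2. Worst-case regret is at least mean regret, and $\mathfrak R_d$ is nondecreasing in $d$. So the lower bounds follow from Theorem 1(i), with $\xi$ arbitrarily small, and from Theorem 1(ii). ∎

*Proof of Corollary 2.* On the classes of Theorem 1(ii), such a bound would be at most $\alpha^{v-u}\Lambda^{O(1)}=o(1/\Lambda)$. This contradicts the lower bound $c/\Lambda$. ∎

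## References

- P. Amortila, N. Jiang, D. Madeka and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. arXiv:2207.08342, 2022.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.
- G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78, 1950.
- W. Chae, K. Hong, Y. Zhang, A. Tewari and D. Lee. Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992, 2024.
- N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
- M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.
- V. Kosoy. Dimensional regret without resets. AI Alignment Forum, 2018.
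- V. Kosoy. Delegative reinforcement learning: learning to avoid traps with a little help. arXiv:1907.08461, 2019.
- A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. *NIPS*, 2016.
- I. Osband and B. Van Roy. Model-based reinforcement learning and the eluder dimension. arXiv:1406.1853, 2014.
- B. Plaut, J. Liévano-Karim, H. Zhu and S. Russell. Safe learning under irreversible dynamics via asking for help. *Journal of Machine Learning Research* 27, 2026.
- U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
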